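# The stability threshold of the windowEM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The windowEM algorithm visits $B$ blocks of data cyclically and averages the last $w$ block updates. Standard EM is locally stable when the largest fraction of missing information is below one. We ask for the corresponding threshold for windowEM with $d$ parameters, in the worst case over the distribution of the missing information among the blocks. For $d\ge 2B$ we find it exactly. It equals one if the window omits at most one block, but it is asymptotic to $\pi/\sqrt{\log B}$ if two blocks are omitted, and to $\pi/\log B$ if half are. For $d=1$ it is the best constant in the Shapiro–Diananda cyclic inequality. For all $d$, $B$ and $w$ we determine it up to absolute constants. Linearly decreasing weights in the window remove the logarithmic loss.

**Keywords:** EM algorithm, Missing information, Stability, Cyclic inequality, Triangular truncation

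**MSC Classification:** 62-08, 39A30, 15A45

**Contents**

1. Introduction
2. The stability threshold
3. An example
4. Exact thresholds
5. Convergence in every dimension
6. Tapered windows

Appendix A. Triangular truncation
Appendix B. Exponential growth

## 1 Introduction

The subject of this paper is windowEM, a block version of the EM algorithm [2] that was designed for large genetic data sets [10]. The data are divided into $B$ blocks on a circle. Each step applies EM to one block, and the new estimate is the mean of the $w$ most recent block updates. Wiuf and Rasmussen [16] prove convergence under a condition on the Lipschitz constants of the individual blocks.

Standard EM is governed by a single number. The largest fraction of missing information, $\lambda$, is its local rate of convergence, and $\lambda<1$ at any nondegenerate local maximum of the likelihood [2]. It is natural to ask what this number says about windowEM. *How small must $\lambda$ be for windowEM to be stable, however the missing information is shared among the blocks?*

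We denote the answer for $d$ parameters by $\kappa_d(B,w)$; see Section 2 for the definition. For $w=B$, windowEM is incremental EM, which has an objective function and a convergence theory [5, 7]. One might expect nearly full windows to behave in the same way. They do not. We treat three cases.

- **Many parameters.** For $d\ge2B$, the threshold is given by an exact formula that involves no matrices (Theorem 5). It equals $1$ for $w\ge B-1$. It is asymptotic to $\pi/\sqrt{\log B}$ for $w=B-2$, and to $\pi/\log B$ for $w=B/2$ (Theorem 6).
- **One parameter.** The threshold is the best constant in the cyclic inequality of Shapiro [13] and Diananda [3] (Theorem 7). Thus, for $w=2$, it equals $1$ exactly when $B$ is even and at most $12$, or odd and at most $23$.
- **Any number of parameters.** For $w\le B-2$, and up to absolute constants (Theorem 8),
$$\kappa_d(B,w)\asymp\frac{w/B}{\sqrt{\log(1+m)\,\log(1+\min(m,B-w))}},\qquad m=\frac wB\min(d,B).$$

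The proofs also give global convergence for nonlinear updates (Theorem 10). The possibility of unequal weights in the window is raised in [16]. We show that linearly decreasing weights remove the logarithms, and that in high dimension no weights do better by more than a constant factor (Theorem 14).

The closest earlier work concerns $w=1$ or $d=1$. For $w=1$, the problem is to compare a product of positive semidefinite matrices with their mean. Recht and Ré [11] show, in our notation, that $\kappa_d(B,1)\ge1/d$. Building on an example of Harrow, they show with harmonic frames that this is asymptotically sharp for large $B$. We use such frames too, and for $w=1$ we obtain the sharp dimension-free constant.

For $d=1$, the cyclic sums have been studied by Drinfeld [4], Sadov [12] and, recently, Sheremet [14], among others. We quote their results, and we adapt Sadov's telescoping argument to matrices. Logarithms caused by triangular truncation are known for the Gauss–Seidel and Kaczmarz methods [8, 9]. There they affect the rate of convergence, whereas here they decide whether the method converges. To our knowledge, the threshold $\kappa_d(B,w)$ has not been considered before.

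All thresholds are worst-case statements about heterogeneous blocks, which the setting of [16] allows. They do not imply instability for a random partition of a large homogeneous sample.

## 2 The stability threshold

### 2.1 The setting

Let $f_1,\dots,f_B$ be the EM update functions of the blocks, extended by $f_{t+B}=f_t$, and let $1\le w\le B$. Up to a shift of the block labels, windowEM is the recursion
$$\theta_t=\frac1w\sum_{l=1}^w f_{t-l}(\theta_{t-l}),\qquad t>w.\tag{1}$$
An *epoch* consists of $B$ steps, and a *cycle* is a $B$-periodic solution $(\theta_t^*)$. With $J_t=Df_t(\theta_t^*)$, the linearisation at a cycle is
$$x_t=\frac1w\sum_{l=1}^wJ_{t-l}x_{t-l}.\tag{2}$$

A *family* is a $B$-periodic sequence $J=(J_t)$ of real symmetric positive semidefinite $d\times d$ matrices. Let $\rho(J)$ be the spectral radius of the linear map on $(\mathbb R^d)^w$ that advances (2) by one epoch. The family is *stable* if $\rho(J)<1$, in which case the cycle attracts nearby runs geometrically. Using the operator norm, define
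$$\lambda(J)=\Big\|\frac1B\sum_{t=1}^BJ_t\Big\|,\qquad \kappa_d(B,w)=\inf\{\lambda(J):\rho(J)\ge1\}.\tag{3}$$
All our results remain true with $\rho(J)>1$ in (3); see Appendix B.

The threshold is non-increasing in $d$, and we write $\kappa_\infty$ for its limit. Constant families show that $\kappa_d\le1$. A Hermitian family on $\mathbb C^k$ is also a real family on $\mathbb R^{2k}$, with the same $\lambda$ and the same solutions. Inner products are linear in the second argument.

### 2.2 Exponential families

Suppose the blocks contain equally many independent observations, and the complete data come from a regular minimal exponential family with sufficient statistic $T$. Let $\theta$ be the mean value parameter and $V(\theta)=\operatorname{Cov}_\theta(T)$. Then $f_k(\theta)$ is the average of $\mathbb E_\theta(T\mid X)$ over block $k$, and standard EM iterates $\bar f=B^{-1}\sum_kf_k$.

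**Lemma 1** *(a) Suppose $V$ takes the same value at all points of a cycle. Then the Jacobians form a family, after a linear change of coordinates. If the cycle is constant, it is a fixed point of $\bar f$, and $\lambda(J)$ is the spectral radius of $D\bar f$ there.*

*(b) Every family arises at the constant cycle $0$ for some data set in the mixture $\frac12N(\theta,I)+\frac12N(-\theta,I)$. If $\lambda(J)<1$, then $0$ is the unique maximum likelihood estimate and standard EM is a global contraction.*

*Proof* (a) Differentiation through the canonical parameter gives $Df_k=V_kV^{-1}$, where $V_k$ is the block average of $\operatorname{Cov}_\theta(T\mid X)$. In the coordinates $V^{-1/2}\theta$, this becomes $V^{-1/2}V_kV^{-1/2}\succeq0$. For a constant cycle, summing (1) over an epoch gives $\bar f(\theta^*)=\theta^*$, and $D\bar f(\theta^*)$ is the mean of the Jacobians.

(b) Here $f_k(\theta)$ is the block average of $\xi\tanh\langle\xi,\theta\rangle$ over the observations $\xi$. Let block $k$ consist of the $d$ columns of $(dJ_k)^{1/2}$. Then
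$$f_k(0)=0,\qquad 0\preceq Df_k(\theta)\preceq Df_k(0)=J_k .$$
Hence $\|D\bar f\|\le\lambda(J)$ everywhere. The gradient of the mean log-likelihood is $\bar f(\theta)-\theta$, so the log-likelihood is strictly concave if $\lambda(J)<1$. □

The assumption in (a) holds for all cycles when the complete data form a Gaussian location model. Nonconstant cycles in other models are not covered.

### 2.3 Two basic estimates

Fix a nonzero family, and put
$$\varepsilon=\frac{B\lambda(J)}w.$$
To include nonlinear updates later, we allow $J_t$ in (2) to be replaced by any symmetric $K_t$ with $0\preceq K_t\preceq J_t$, not necessarily periodic. Unless otherwise stated, $K_t=J_t$. Write
$$y_t=K_tx_t/w,\qquad c_t=\langle y_t,x_t\rangle\ge0,\qquad c(U)=\sum_{t\in U}c_t.$$
The recursion then reads $x_t=y_{t-1}+\dots+y_{t-w}$.

**Lemma 2** *For a finite set $U$ and complex numbers $|\sigma_t|\le1$,*
$$\Big|\sum_{t\in U}\sigma_ty_t\Big|^2\le\Big\|\frac1w\sum_{t\in U}J_t\Big\|\,c(U).$$
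*The right side is at most $\varepsilon c(U)$ if $U$ is contained in $B$ consecutive integers.*

*Proof* For a unit vector $v$, we have $|\langle v,y_t\rangle|^2\le\langle v,J_tv\rangle c_t/w$. Take square roots, sum over $U$, and apply the Cauchy–Schwarz inequality. □

**Lemma 3** *Assume $\rho(J)\ge1$. After multiplying $J$ by a factor in $(0,1]$, there are $|z|=1$ and a complex solution of (2) on $\mathbb Z$ with $x_{t-B}=zx_t$ and $c_1+\dots+c_B=1$. For this solution,*
$$\sum_{l=1}^w\gamma_l=1,\qquad\text{where}\quad\gamma_l=\sum_{t=1}^B\langle y_t,y_{t-l}\rangle.\tag{4}$$

*Proof* Since $\rho$ is continuous and $\rho(0)=0$, we can scale to $\rho=1$. An eigenvector with eigenvalue of modulus one gives a nonzero solution of the stated form. If all $c_t$ vanished, then $y=0$ and hence $x=0$. We may therefore normalise. Summing $c_t=\sum_{l=1}^w\langle y_t,y_{t-l}\rangle$ over $t$ gives (4). □

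## 3 An example

Take $B=10$ and $w=5$, the values used for Gaussian mixtures in [16]. In the model of Lemma 1(b) with $d=2$, let block $t$ contain the single observation
$$\xi_t=\sqrt{1.9}\,\big(\cos(\pi t/10),\ \sin(\pi t/10)\big).$$
We may use this formula for all $t$, because $\xi_{t+10}=-\xi_t$ gives the same update function. The mean of $\xi_t\xi_t^\top$ is $0.95I$. So standard EM converges from every starting point to the maximum likelihood estimate $0$.

Under windowEM, the numbers $b_t=\langle\xi_t,\theta_t\rangle$ satisfy
$$b_t=\frac{1.9}5\sum_{l=1}^5\cos(\pi l/10)\tanh b_{t-l}.$$
The coefficients are nonnegative, with sum $g=0.19(\cot(\pi/20)-1)=1.009\ldots>1$. Hence $b^*=g\tanh b^*$ has a positive solution. By concavity, $g\tanh'(b^*)<1$, so this solution is attracting. For an open set of initial values, therefore,
$$\theta_t-\tfrac15\tanh(b^*)(\xi_{t-1}+\dots+\xi_{t-5})\to0.$$
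In the limit, the estimates rotate around the maximum likelihood estimate and change sign after each epoch. Their average over an epoch is nonzero and changes sign too. Neither the block estimates nor their epoch averages converge.

## 4 Exact thresholds

### 4.1 Many parameters

Let $D(\zeta)=\zeta+\dots+\zeta^w$. Define $M(B,w)$ as the largest *real* number of the form
$$R=\sum_{\zeta:\ \zeta^B=z}u_\zeta D(\zeta),\qquad |z|=1,\quad0\le u_\zeta\le1.\tag{5}$$
The maximum exists by compactness, and it is at least $D(1)=w$.

**Lemma 4** *Let $z$ and $u$ be as in (5), with $k$ of the $u_\zeta$ nonzero. Let $0<a\le1$, and suppose $R=\sum_\zeta u_\zeta D(a\zeta)$ is real and positive. Then there is a family in dimension $2k$ with $\lambda\le w/R$ and $\rho\ge a^{-B}$.*

*Proof* Put $v_t=(\sqrt{u_\zeta}\,\zeta^{-t})_\zeta\in\mathbb C^k$ and $J_t=wv_tv_t^*/R$. This is $B$-periodic, and its mean is $(w/R)\operatorname{diag}(u)$. Let $y_t=a^{-t}v_t$ and $x_t=\sum_{l=1}^wy_{t-l}$. Then $\langle v_t,x_t\rangle=a^{-t}R$, so $J_tx_t/w=y_t$. Thus $x$ is a nonzero solution, and $x_{t+B}=a^{-B}\bar zx_t$. □

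**Theorem 5** *For all $d$, we have $\kappa_d(B,w)\ge w/M(B,w)$. Equality holds for $d\ge2B$.*

*Proof* Take the solution in Lemma 3. For $\zeta^B=z$, put $\hat y_\zeta=\sum_{t=1}^B\zeta^ty_t$. Then $y_t=B^{-1}\sum_\zeta\zeta^{-t}\hat y_\zeta$ for all $t\in\mathbb Z$, and so
$$\gamma_l=\frac1B\sum_\zeta|\hat y_\zeta|^2\zeta^l.$$
By Lemma 2, $u_\zeta=|\hat y_\zeta|^2/\varepsilon$ lies in $[0,1]$. By (4), $\sum_\zeta u_\zeta D(\zeta)=B/\varepsilon=w/\lambda$. Hence $w/\lambda\le M(B,w)$. Equality for $d\ge2B$ follows from Lemma 4 with $a=1$. □

No rule for ordering the blocks, random or not, improves $\kappa_\infty$. Indeed, the direct sum of all $B!$ rearrangements of an unstable family has the same $\lambda$, and it is unstable in every order.

### 4.2 Special cases

Write $z=e^{2i\alpha}$, with roots $\zeta_j=e^{2is_j}$, where $s_j=(\alpha+\pi j)/B$. For $\zeta_j\ne1$, summing the geometric series gives
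$$\zeta_j+\dots+\zeta_j^{B-1}=e^{i\alpha}(\sin\alpha\cot s_j-\cos\alpha),\tag{6}$$
$$2\operatorname{Re}D(\zeta_j)=\frac{\sin((2w+1)s_j)}{\sin s_j}-1.\tag{7}$$

**Theorem 6** *The following hold, with asymptotics as $B\to\infty$.*

*(a) If $w\ge B-1$, then $\kappa_d(B,w)=1$ for all $d$.*

*(b) $\kappa_\infty(B,B-2)\sim\pi/\sqrt{\log B}$.*

*(c) $\kappa_\infty(B,B/2)=\pi/(\log B+O(1))$ for even $B$.*

*(d) $\kappa_\infty(B,1)$ equals $\sin(\pi/B)$ for even $B$, and $2\sin(\pi/(2B))$ for odd $B\ge3$.*

*Proof* By complex conjugation, we may assume $0\le\alpha\le\pi/2$ in (5). If $\alpha=0$ and $w\ge B-2$, then $D(\zeta)$ is $0$, $-1$ or $-1-\bar\zeta$ for $\zeta\ne1$, so $R\le w$. In (a) and (b), it remains to consider $\alpha>0$.

(a) By (6), $e^{-i\alpha}D(\zeta_j)$ has imaginary part $0$ if $w=B-1$, and $\sin\alpha$ if $w=B$. But $e^{-i\alpha}R$ has negative imaginary part for $R>0$. Hence $M=w$.

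(b) Let $0\le j<B$. Subtracting $\zeta_j^{B-1}$ from (6) gives $e^{-i\alpha}\sum_ju_jD(\zeta_j)=X-iY$, where
$$X=\sin\alpha\sum_ju_j\cot s_j+O(B),\qquad Y=\sum_ju_j\sin(\alpha-2s_j).$$
The sum in (5) equals the real number $R$ exactly when $X=R\cos\alpha$ and $Y=R\sin\alpha$. Since $\cot s\le1/s$ on $(0,\pi)$, and the positive part of the sine has mean $1/\pi$,
$$X\le\frac B\pi\sin\alpha\log B+O(B),\qquad Y\le\frac B\pi+O(1).$$
For $R>0$, it follows that
$$R^2\le R(X+Y)\le\frac B\pi Y\log B+O(BR).$$
Hence $M\le(1+o(1))(B/\pi)\sqrt{\log B}$.

Conversely, put $\eta=1/\log B$. Take $u_j=1$ for $1\le j\le\eta B$ and for $B/2\le j\le(1-\eta)B$, and $u_j=0$ otherwise. Let $\alpha=\tau/\sqrt{\log B}$ with $\frac12\le\tau\le2$. The two ranges contribute $(B/\pi)\log(\eta B)+O(B)$ and $O(B\log(1/\eta))$ to the cotangent sum. Uniformly in $\tau$, therefore,
$$X\sim\frac B\pi\tau\sqrt{\log B},\qquad Y\sim-\frac B\pi\int_{\pi/2}^\pi\sin2s\,ds=\frac B\pi.$$
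Thus $X\sin\alpha-Y\cos\alpha=(B/\pi)(\tau^2-1+o(1))$. By continuity, this vanishes at some $\tau=1+o(1)$. There, $R=Y/\sin\alpha\sim(B/\pi)\sqrt{\log B}$.

(c) Let $-w\le j<w$. Since $2ws_j=\alpha+\pi j$, formula (7) gives
$$\operatorname{Re}D(\zeta_j)=\frac{w\sin\alpha}\pi\,\frac{(-1)^j}j+O(1+B/j^2),\qquad j\ne0.$$
Also $|D(\zeta_0)|\le w$. Hence
$$R\le\sum_j(\operatorname{Re}D(\zeta_j))^+=\frac w\pi\sin\alpha\log B+O(B).$$
At $\alpha=\pi/2$, the roots come in conjugate pairs. Equality is then attained by letting $u$ be the indicator of $\operatorname{Re}D>0$.

(d) Varying $z$ rotates the roots, so $M$ is the maximum of $|\sum u_\zeta\zeta|$ over the $B$th roots of unity. It is attained by the indicator of the roots in a half-plane. A sum of $k$ consecutive roots has modulus $\sin(\pi k/B)/\sin(\pi/B)$, which is largest for $k=\lfloor B/2\rfloor$. □

By homogeneity, (d) is a sharp matrix inequality. For even $B$, the spectral radius of $J_B\cdots J_1$ is at most $(\lambda(J)/\sin(\pi/B))^B$ in every dimension.

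### 4.3 One parameter, or many blocks

**Theorem 7** *With the infimum taken over positive $B$-periodic sequences,*
$$\kappa_1(B,w)=\frac wB\,\inf_y\sum_{t=1}^B\frac{y_t}{y_{t-1}+\dots+y_{t-w}}.$$
*Moreover, let $\chi_w=\inf_B\kappa_1(B,w)$. Then $\kappa_d(B,w)\ge\chi_w/d$, and $\kappa_d(B,w)\to\chi_w/d$ as $B\to\infty$ with $d$ and $w$ fixed.*

*Proof* Given $y$, put $x_t=\sum_{l=1}^wy_{t-l}$ and $J_t=wy_t/x_t$. Then $x$ is a periodic solution, so $\rho(J)\ge1$. This proves one inequality.

Conversely, let $J$ be a scalar family with $\rho(J)\ge1$. The epoch matrix has nonnegative entries that are non-decreasing in each $J_t$. We may therefore make all $J_t$ positive by an arbitrarily small increase, and then scale down to $\rho=1$. The Perron–Frobenius theorem gives a nonzero nonnegative periodic solution, which is positive by (2). So $J$ has the form above.

In dimension $d$, the norms $|x_t|$ are bounded by a solution for the scalar family $\operatorname{tr}J_t$, whose mean is at most $d\lambda(J)$. Hence $\kappa_d\ge\kappa_1/d$.

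For the limit, fix a positive sequence $y^0$ of any period, with associated scalar family $J^0$. Let $v$ be a smooth $1$-periodic curve of unit vectors with $\int_0^1vv^\top=I/d$. For example, use the coordinates $\sqrt{2/d}\cos2\pi js$ and $\sqrt{2/d}\sin2\pi js$ for $1\le j\le d/2$, together with $1/\sqrt d$ if $d$ is odd. Put $y_t=y^0_tv(t/B)$ for $1\le t\le B$, and extend periodically. For large $B$, define
$$x_t=\sum_{l=1}^wy_{t-l},\qquad J_t=\frac{wy_ty_t^\top}{\langle y_t,x_t\rangle}.$$
Again $x$ is a periodic solution. The first $w$ matrices stay bounded, and $J_t=J^0_tv(t/B)v(t/B)^\top+o(1)$ uniformly for $w<t\le B$. So the mean of $J$ tends to $\lambda(J^0)I/d$. □

For $w=2$, the statement $\kappa_1=1$ is Shapiro's inequality. It holds exactly for even $B\le12$ and odd $B\le23$ [1, 15]. Drinfeld [4] found $\chi_2=0.98913\ldots$. Sadov [12] showed that $\chi_w$ is non-increasing and exceeds $\log2$, and Sheremet [14] showed that its limit is $\log2$. Consequently, $(\log2)/d$ is the largest threshold that is valid for all $B$ and $w$ at once.

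## 5 Convergence in every dimension

Throughout this section,
$$n=\min(d,B),\qquad m=\frac{nw}B,\qquad r=B-w,\qquad L=\frac{w}{B\,\kappa_d(B,w)}.$$
Thus $1/L$ is the infimum of $\varepsilon$ over unstable families. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, which we have not tried to optimise.

**Theorem 8** *For all $d\ge1$ and $1\le w\le B-2$,*
$$L\asymp\sqrt{\log(1+m)\,\log(1+\min(m,r))}.$$

We first prove the upper bounds and then construct unstable families. The proof is completed in Section 5.4.

### 5.1 Global convergence

Give index $t$ the *weight* $\nu_t=\|J_t\|/(B\lambda(J))\le1$. Taking traces shows that an epoch has weight at most $d$, hence at most $n$. The next lemma is proved in Appendix A.

**Lemma 9** *Let $\mu\ge1$. Let $U$ and $U'$ be intervals of length at most $B$ and weight at most $\mu+1$. For every integer $p\ge1$,*
$$\Big|\sum_{\substack{t\in U,\ s\in U'\\1\le t-s\le p}}\langle y_t,y_s\rangle\Big|\le9\varepsilon\log_2(1+\mu)\sqrt{c(U)c(U')}.$$

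We say that the updates are *dominated* by $J$ if they are $C^1$ on $\mathbb R^d$, with symmetric Jacobians satisfying $0\preceq Df_t\preceq J_t$ everywhere. The mixture in Lemma 1(b) is an example.

The difference of two runs then satisfies the recursion of Section 2.3, with $K_t$ an average of $Df_t$ along a line segment. Suppose all such recursions decay geometrically, with constants independent of $(K_t)$. Then some power of the epoch map is a contraction, and every run converges geometrically to a unique cycle.

**Theorem 10** *Assume the updates are dominated by $J$, and*
$$\lambda(J)\le\frac{w}{45B\log_2(1+m)}.$$
*Then windowEM converges geometrically to a unique cycle from every starting point. In particular, $L\le45\log_2(1+m)$.*

*Proof* Let $N=\lfloor B/w\rfloor$, so that $n\le2Nm$. Cut the positive integers $B$-periodically into segments $S_1,S_2,\dots$ of length at least $w$, with $N$ segments per epoch. For $t\in S_k$ and $k\ge2$, the preceding $w$ indices lie in $S_{k-1}\cup S_k$.

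Suppose first that $m\ge1$. Cut each segment into pieces, ending a piece as soon as its weight reaches $m$ or the segment ends. Every piece has weight at most $m+1$, and an epoch has at most $N+n/m\le3N$ pieces. By assumption, $9\varepsilon\log_2(1+m)\le1/5$. For a piece $U\subseteq S_k$, we apply Lemma 9 to $c(U)=\sum_{t\in U}\sum_{l=1}^w\langle y_t,y_{t-l}\rangle$ and obtain
$$\sqrt{c(U)}\le\frac15\Big(\sqrt{c(U)}+\sum_{U'}\sqrt{c(U')}\Big).$$
Here $U'$ runs over the earlier pieces in $S_{k-1}\cup S_k$. Thus adding the term of $U$ multiplies the sum over $U'$ by at most $5/4$. Let $\Gamma_k$ be the sum of $\sqrt{c(U)}$ over the pieces of $S_k$. Then
$$\Gamma_{k-1}+\Gamma_k\le\Pi_k\Gamma_{k-1},\tag{8}$$
where $\Pi_k$ is $5/4$ raised to the number of pieces in $S_k$. The product of the $\Pi_k$ over an epoch is at most $(125/64)^N<2^N$.

If $m<1$, put $\Gamma_k=\sum_{t\in S_k}|y_t|$ instead. Since $|y_t|\le\varepsilon\nu_t\sum_{l=1}^w|y_{t-l}|$, inequality (8) holds with $\Pi_k=\exp(\varepsilon\sum_{t\in S_k}\nu_t)$. Here $m\le\log_2(1+m)$, so the product over an epoch is at most $e^{2N\varepsilon m}\le e^{2N/45}<2^N$.

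In both cases,
$$\Gamma_k\le(\Pi_k-1)\Gamma_{k-1}\le(\Pi_k/2)^2\,\Gamma_{k-1}.$$
So $\Gamma_k$ contracts by a fixed factor in each epoch. Hence $y_t$ and $x_t$ decay geometrically, with constants independent of $(K_t)$. The last claim follows by taking $f_t(\theta)=J_t\theta$. □

For comparison, a tight frame of $B$ vectors of equal length in $\mathbb R^n$ gives a family with $\|J_t\|=n\lambda$ for all $t$. A criterion that uses only the Lipschitz constants, like that of [16], therefore cannot reach beyond $\lambda=1/n$ in general. Theorem 10 gains a factor of order $m/\log(1+m)$. By Theorem 8, this is optimal for $w\le B/2$, even for local convergence.

### 5.2 Nearly full windows

**Lemma 11** *If $2\le r<m$, then $L\lesssim\ell:=\sqrt{\log(1+m)\log(1+r)}$.*

*Proof* Take the solution in Lemma 3, with $z=e^{2i\alpha}$. Since $\gamma_{B-l}=z\bar\gamma_l$, the lags omitted from (4) sum to
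$$E:=\sum_{l=w+1}^{B-1}\gamma_l=z\sum_{l=1}^{r-1}\bar\gamma_l.$$
Cut $\mathbb Z$ periodically into segments with lengths in $[r,2r)$. Apply Lemma 9 to each segment, paired with itself and with its predecessor. Since $c_t$ is periodic and sums to one over an epoch, this gives $|E|\le18\varepsilon\log_2(2r)$.

Next, put $\Delta=\sum_{1\le s<t\le B}\langle y_t,y_s\rangle$. By Lemma 9, $|\Delta|\le9\varepsilon\log_2(1+n)$. Its real part is smaller: by Lemma 2,
$$2\operatorname{Re}\Delta=\Big|\sum_{t=1}^By_t\Big|^2-\sum_{t=1}^B|y_t|^2\in[-\varepsilon,\varepsilon].$$
From (4) and $y_{s-B}=zy_s$, we obtain
$$1+E=\sum_{l=1}^{B-1}\gamma_l=\Delta+z\bar\Delta=2e^{i\alpha}(\cos\alpha\operatorname{Re}\Delta+\sin\alpha\operatorname{Im}\Delta).$$
In particular, $e^{-i\alpha}(1+E)$ is real, which forces $|\sin\alpha|\le|E|$. Therefore
$$1\le|E|+\varepsilon+2|E||\Delta|.$$
Now $r<m\le w$ implies $w>B/2$, and so $n\le2m$. The last display gives $1\lesssim\varepsilon\ell+(\varepsilon\ell)^2$, and hence $\varepsilon\ell\gtrsim1$. □

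### 5.3 Unstable families

**Lemma 12** *For $w<B$, and an absolute constant $C$,*
$$L\ge\frac{\min(1,m)}{12}\qquad\text{and}\qquad L\ge\frac1{4\pi}\log\frac{n\min(w,r)}B-C.$$

*Proof* By Lemma 4, $L\ge R/B$ for every real sum (5) with at most $d/2$ nonzero terms.

For $d=1$, the first bound follows from $\kappa_1\le1$. For $d\ge2$, let $k=\lfloor\min(B/(6w),(d-2)/4)\rfloor$. Take $u=1$ at the roots $e^{2\pi ij/B}$ with $|j|\le k$, and $u=0$ elsewhere. The sum is real, and each term has real part at least $w/2$. The first bound follows because $\min(B/w,d)/6\le2k+1\le d/2$.

For the second bound, we may assume $n\ge4$. Put $k=\lfloor n/4\rfloor$ and $\vartheta=(2w+1)\pi/(2B)$, so that $\sin\vartheta\ge\min(w,r)/B$. The numbers $e^{\pm\pi ij/B}$, $1\le j\le k$, are $B$th roots of $(-1)^j$. Keep those with $\operatorname{Re}D>0$, and among them the parity of $j$ that gives the larger sum. This uses at most $k+1\le d/2$ roots. By (7),
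$$R\ge\frac12\sum_{j=1}^k\Big(\frac{\sin j\vartheta}{\sin(\pi j/(2B))}-1\Big)^+\ge\frac B\pi\sum_{j=1}^k\frac{(\sin j\vartheta)^+}j-\frac k2.$$
Discard the terms with $j\le1/\sin\vartheta$, and use
$$(\sin x)^+\ge\tfrac14+\tfrac12\sin x-\tfrac14\cos2x.$$
The partial sums of $\sin j\vartheta$ and $\cos2j\vartheta$ are $O(1/\sin\vartheta)$. By summation by parts, the oscillating terms contribute $O(1)$. The last sum is therefore at least $\frac14\log(k\sin\vartheta)-O(1)$. □

These frames do not suffice when $r$ is much smaller than $B$. The proof of Lemma 11 suggests a construction on two scales. Short clusters of blocks produce a phase $\alpha$, and the interaction between the clusters turns that phase into growth.

**Lemma 13** *Let $k$ be even and larger than a suitable absolute constant. Let $q$ be an integer, and assume*
$$2\le q\le r,\qquad2rk\le B,\qquad2k(q+1)\le d,\qquad h:=\sum_{l=1}^{q-1}\frac1l\le\frac{\log k}{96}.$$
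*Then $L\ge\sqrt{h\log k}/75$.*

*Proof* Put $\delta=\sqrt{24/(h\log k)}$, so that $\delta h\le1/2$.

*One cluster.* Let $H$ be the $q\times q$ matrix with $H_{ts}=1/(t-s)$ for $t>s$, and zeros elsewhere. Let $b=q^{-1/2}(1,\dots,1)^\top$. Then $\|H\|\le h$, and Chebyshev's sum inequality gives
$$b^\top Hb=\sum_{l=1}^{q-1}\frac{1-l/q}l\ge\frac h2.$$
Hilbert's inequality [6] states that $\|H-H^\top\|\le\pi$. So the Hermitian matrix
$$G=(\pi+1)I-i(H-H^\top)$$
satisfies $bb^\top\preceq G\preceq(2\pi+1)I$. Define
$$\beta=\delta(I+i\delta H)^{-1}b,\qquad\omega=b^\top\beta.$$
The Neumann series gives $|\omega|\le2\delta\le1$ and
$$-\operatorname{Im}\omega\ge\delta^2h\Big(\frac12-\frac14-\frac1{16}-\cdots\Big)=\frac{\delta^2h}6=\frac4{\log k}.$$
Write $\omega=|\omega|e^{-i\alpha}$ with $0<\alpha<\pi$, and put $z=e^{2i\alpha}$.

*Coupling the clusters.* For a probability vector $p$ on the $k$th roots of $z$, put
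$$Q=\sum_\zeta p_\zeta(\zeta+\dots+\zeta^{k-1}).$$
We use (6) with $k$ in place of $B$. It shows that $Q\omega$ is real. If $p$ is uniform on $\zeta_0,\dots,\zeta_{k/2-1}$, then the mean of $\cot s_j$ is $(2/\pi)\log k+O(1)$ or more, which exceeds $\frac12\log k$. In this case,
$$Q\omega>\frac4{\log k}\cdot\frac{\log k}2-1=1.$$
If $p$ is uniform on all the roots, then $Q=0$. A convex combination of these two choices has $Q\omega=1$ and $p_\zeta\le2/k$. For this $p$, the unit vectors $e_j=(\sqrt{p_\zeta}\,\zeta^{-j})_\zeta$, $j\in\mathbb Z$, satisfy
$$e_{j+k}=\bar ze_j,\qquad\sum_{l=1}^{k-1}\langle e_j,e_{j-l}\rangle=Q,\qquad\sum_{j=0}^{k-1}e_je_j^*\preceq2I.$$

*The family.* Work in $\mathbb C^k\oplus W_0\oplus\dots\oplus W_{k-1}$, with each $W_j\cong\mathbb C^q$. For $0\le j<k$, choose $\eta_{j,1},\dots,\eta_{j,q}\in W_j$ with Gram matrix $G-bb^\top$. Put
$$g_{j,t}=q^{-1/2}e_j+\eta_{j,t},\qquad 1\le t\le q,$$
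and extend by $g_{j+k,t}=\bar zg_{j,t}$. For fixed $j$, these vectors have Gram matrix $G$. For $1\le l<k$, we have $\langle g_{j,t},g_{j-l,s}\rangle=\langle e_j,e_{j-l}\rangle/q$.

For $0\le j<k$, let cluster $j$ occupy the positions $2rj+1,\dots,2rj+q$. Let cluster $j+k$ be the translate of cluster $j$ by $B$. At the $t$th position of cluster $j$, set
$$J=w\delta\,g_{j,t}g_{j,t}^*,\qquad y=\beta_tg_{j,t}.$$
At all other positions, set $J=0$ and $y=0$. At every position, let $x$ be the sum of the preceding $w$ values of $y$.

Since $q\le r$ and $2rk\le B$, the $w=B-r$ positions preceding a position in cluster $j$ contain the earlier part of that cluster and all of the clusters $j-1,\dots,j-k+1$. They meet no other cluster. So, at the $t$th position of cluster $j$,
$$\langle g_{j,t},x\rangle=-i(H\beta)_t+Q\omega\,b_t=(b-iH\beta)_t=\beta_t/\delta.$$
Thus $Jx/w=y$ everywhere. This nonzero solution is multiplied by $\bar z$ in each epoch, so $\rho(J)\ge1$.

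Finally, let $P_j$ be the projection onto $W_j$. Then $\sum_tg_{j,t}g_{j,t}^*\preceq(2\pi+1)(e_je_j^*+P_j)$. Summing over $j$ gives $\varepsilon\le2(2\pi+1)\delta<75/\sqrt{h\log k}$. □

### 5.4 Proof of Theorem 8

The upper bound is Theorem 10 if $r\ge m$, and Lemma 11 otherwise.

For the lower bound, suppose first that $w\le B/2$. Then $m\le r$, and the two bounds of Lemma 12 together give $L\gtrsim\log(1+m)$.

Now suppose $w>B/2$, so that $n/2<m\le n$. Since $\kappa_d\le1$, we have $L>1/2$. We may therefore assume that $n$ exceeds a large absolute constant. If $r\ge B/\sqrt n$, then Lemma 12 gives $L\gtrsim\log n$, which suffices.

If $r<B/\sqrt n$, let $k$ be the largest even integer not exceeding $\sqrt n/2$, and let $q=\min(r,\lfloor k^{1/100}\rfloor)$. Then $q\ge2$, $2rk\le B$ and $2k(q+1)\le4k^2\le d$. Also $h\le1+\log q\le(\log k)/96$. So Lemma 13 applies. Since $\log k\gtrsim\log(1+m)$ and $h\ge\log q\gtrsim\log(1+\min(m,r))$, the lower bound follows. □

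## 6 Tapered windows

By (7), a flat window corresponds to the Dirichlet kernel, whose $L^1$ norm grows logarithmically. This suggests using the coefficients of the Fejér kernel instead:
$$\theta_t=\sum_{l=1}^wp_lf_{t-l}(\theta_{t-l}),\qquad p_l=\frac{2(w+1-l)}{w(w+1)}.\tag{9}$$

**Theorem 14** *Assume the updates are dominated by $J$, and*
$$\mu:=\max_t\Big\|\frac1{w+1}\sum_{l=0}^wJ_{t-l}\Big\|<1.$$
*Then (9) converges geometrically to a unique cycle from every starting point. In particular, this holds in every dimension if $w<B$ and $\lambda(J)<(w+1)/B$. Conversely, for any probability weights $p_1,\dots,p_w$, there is an unstable family with $\lambda\le12w/B$.*

*Proof* The difference of two runs satisfies $x_t=w\sum_lp_ly_{t-l}$ for $t>w$. Fix $N>w$. Let $\tilde y_t=y_t$ for $1\le t\le N$, and $\tilde y_t=0$ otherwise. Put $Y_t=\sum_{l=0}^w\tilde y_{t-l}$. Expanding the squares gives
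$$\sum_t|Y_t|^2=(w+1)\sum_t|\tilde y_t|^2+w(w+1)\sum_t\sum_{l=1}^wp_l\langle\tilde y_t,\tilde y_{t-l}\rangle.$$
Also $\sum_t|Y_t|^2\le(w+1)^2\sum_t|\tilde y_t|^2$. These two relations and Lemma 2 yield
$$w\sum_t\sum_{l=1}^wp_l\langle\tilde y_t,\tilde y_{t-l}\rangle\le\frac w{(w+1)^2}\sum_t|Y_t|^2\le\mu\sum_{t=1}^Nc_t.$$
The left side equals $\sum_{t=1}^Nc_t$, up to quadratic terms in $x_1,\dots,x_w$. Let $N\to\infty$, and use $|y_t|^2\le\varepsilon c_t$. We obtain
$$\sum_{t\ge1}|x_t|^2\le C\sum_{t=1}^w|x_t|^2,$$
with $C$ independent of $(K_t)$. The same bound holds from any starting time. Hence the tails of the series contract by the factor $1-1/C$ every $w$ steps, which proves convergence. If $w<B$, then $\mu\le B\lambda(J)/(w+1)$.

For the converse, Lemma 4 holds for general weights, with $D(\zeta)=w\sum_lp_l\zeta^l$ and the same proof. The roots $e^{2\pi ij/B}$ with $|j|\le B/(6w)$ give a real sum $R\ge B/12$. □

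The gain over a flat window is asymptotic, and for short windows the taper need not help.

## Appendix A Triangular truncation

The argument is the classical bisection of Rademacher and Menshov, carried out according to weight. Related matrix bounds in terms of size and rank are given in [8, 9].

*Proof of Lemma 9* Fix an integer $l$. Put $y'_t=y_t1_U(t)$ and $y''_t=y_{t-l}1_{U'}(t-l)$. Define $c',c''$ and $\nu',\nu''$ in the same way. We claim that, for every integer $j\ge0$ and every interval $A$ with $\nu'(A)+\nu''(A)\le2+2^j$,
$$\Big|\sum_{s,t\in A,\ s\le t}\langle y'_t,y''_s\rangle\Big|\le\big(j+\tfrac32\big)\,\varepsilon\sqrt{c'(A)c''(A)}.$$

Since $|y_t|^2\le\varepsilon\nu_tc_t$, the left side is at most $\varepsilon\sqrt{\nu'(A)\nu''(A)c'(A)c''(A)}$. This proves the case $j=0$.

For $j\ge1$, note that each index has combined weight at most $2$. So $A$ splits into two intervals, each of combined weight at most $2+2^{j-1}$. The pairs that straddle the cut form a single inner product of two sums. By Lemma 2, they contribute at most $\varepsilon\sqrt{c'(A)c''(A)}$. By induction and the Cauchy–Schwarz inequality, the remaining pairs contribute at most $(j+\frac12)\varepsilon\sqrt{c'(A)c''(A)}$. This proves the claim.

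Now let $A$ contain both supports, and take $j=\lceil\log_22\mu\rceil$. The sum in Lemma 9 is the difference of the sums for $l=1$ and $l=p+1$. Finally, $2j+3\le2\log_2\mu+7\le9\log_2(1+\mu)$. □

## Appendix B Exponential growth

Requiring $\rho(J)>1$ in (3) can only raise the threshold, so the lower bounds on $\kappa_d$ are unaffected. We check that the constructions survive. Let $a<1$ be close to $1$.

- The bound $\kappa_d\le1$ follows from $J_t=a^{-1}I$. This also covers Theorem 5 for $w\ge B-1$.
- In Theorem 5 with $w\le B-2$, take an optimal $z$ and $u$. The numbers $D(\zeta)$ are not all real. Otherwise, the distinct polynomials $\sum_{l=1}^w\zeta^l$ and $\bar z\sum_{l=B-w}^{B-1}\zeta^l$, of degree less than $B$, would agree at $B$ points. Their real span contains $M>0$, so it is $\mathbb C$. They also sum to zero. For small $\eta>0$, the interior point $(1-\eta)u+\eta/2$ therefore gives the value $(1-\eta)M$. A small correction of it solves $\sum u_\zeta D(a\zeta)=(1-\eta)M$, and Lemma 4 gives $\rho>1$.
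- In Theorem 7, replace $y_t$ by $a^{-t}y_t$ before defining $x_t$ and $J_t$.
- In Lemma 12 and Theorem 14, $u$ is invariant under conjugation, so $\sum u_\zeta D(a\zeta)$ remains real.
- In Lemma 13, multiply $y$ in cluster $j$ by $a^{-j}$. This replaces $\zeta$ by $a\zeta$ in $Q$. For $a=1$, $z=e^{2i\alpha'}$ with $\alpha'$ near $\alpha$, and the first choice of $p$, we have $\arg(Q\omega)=\alpha'-\alpha$. By continuity, for $a$ near $1$ some $\alpha'$ still makes $Q\omega$ real and greater than $1$. The uniform $p$ still gives $Q=0$, and the rest of the proof is unchanged.
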